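\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dgm}{dgm}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Finding the Persistent Homology of Generic Decision Boundaries\\ with Logarithmically Many Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Persistence diagrams of decision boundaries are used to match datasets with models. Known guarantees for estimating them go through locating the whole boundary, which takes $\eps^{-(d-1)/2}$ labels for error $\eps$ in $\R^d$, even without noise. We show that the diagram is typically exponentially cheaper than the boundary. Our active learning algorithm returns the \v{C}ech persistence diagram of every boundary with a given condition number, up to bottleneck error $\eps$. On a generic boundary it uses $O(\log(1/\eps))$ noiseless labels, or $O(\eps^{-2\kappa})$ labels under margin noise of exponent $\kappa>0$. These are the rates for learning a single threshold on the line, and they are optimal. They hold up to polylogarithmic factors for an arbitrary boundary after a small random perturbation. On the same instances, passive learning of the diagram and active learning of the boundary both need a number of labels whose exponent grows linearly with $d$.
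\end{abstract}

\section{Introduction}

The topology of a decision boundary is a compact description of how hard a classification problem is. Ramamurthy, Varshney and Mody \cite{RVM} proposed to select a pretrained model for a dataset by comparing the persistent homology of the two decision boundaries. Li, Dasarathy, Ramamurthy and Berisha \cite{LDRB} observed that only labels near the boundary are needed for this, and collected them with the active learning algorithm $S^2$ \cite{S2}. Their theorem recovers the homotopy type of the boundary at one scale. Their application needs more, namely a persistence diagram that is accurate in the bottleneck distance. It also raises a basic question: does this summary cost fewer labels than the classifier it summarizes? If not, one might as well spend the labels on learning the classifier.

In this paper we answer the question for the \v{C}ech diagram. In the worst case the diagram is as expensive as the boundary. On typical boundaries it is far cheaper, and the exponent of its query complexity does not depend on the dimension. The reason is that the diagram is determined to high accuracy by the few places where the boundary touches certain empty balls. An active learner can find these places, refine only there, and certify that the rest of the boundary does not matter.

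Several lines of work are related. For points sampled from a manifold, homology recovery is studied in \cite{NSW,BRSSW} and diagram estimation in \cite{CGLM,ACD2}. With label queries, the best guarantee we know of comes from combining the stability theorem \cite{CEH} with an optimal boundary estimator. For boundaries that are graphs of functions with Lipschitz gradient, such estimators use $\eps^{-(d-1)/2-2\kappa}$ labels up to logarithms \cite{CN,LCK}. Adaptive subdivision has been used to approximate the diagram of a function that can be evaluated \cite{DW}. Our filtration function is the distance to an unknown set, and a label does not evaluate it. Refining only near candidate optima is a familiar idea in global optimization \cite{Munos,WBS}, and our complexity measure is modeled on the covering numbers used there. We rely on the theorem of Arnal, Cohen-Steiner and Divol \cite{ACD1} on the distance function to a generic manifold.

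The contributions of this paper are the following.
\begin{itemize}
\item We give an algorithm that is correct on every boundary with a given condition number and attains the one-dimensional threshold rate on generic ones (Theorem~\ref{thm:main}). It rests on a localized stability theorem for distance functions (Proposition~\ref{prop:stab}).
\item We give a smoothed analysis that needs only the condition number. After a small random perturbation, the expected number of places that matter at each scale is polylogarithmic (Theorem~\ref{thm:N}).
\item We prove lower bounds (Theorem~\ref{thm:lower}). They show that these rates are optimal, that passive learning cannot attain them, that the boundary itself cannot be learned at these rates, and that some genericity is necessary.
\end{itemize}

\section{Preliminaries}

This section describes the model, the target, and two notions of a typical boundary. Throughout, $d\ge2$ and $0<\tau\le1/2$. For compact $A\subset\R^d$, we write $d_A$ for the distance function to $A$ and $\Pi_A(z)$ for the set of points of $A$ nearest to $z$. The closed ball is $B(x,r)$, and $d_H$ is the Hausdorff distance.

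\subsection{The Decision Boundary Manifold and Labels}

Let $\eta(x)=P(Y=1\mid X=x)$, and let $\Omega$ be the region where the Bayes classifier predicts $1$.

\begin{assumption}\label{as:reach}
The set $\Omega\subset B(0,1)$ is nonempty and is the closure of its interior. The decision boundary $\M=\partial\Omega$ is a $C^1$ hypersurface of reach at least $\tau$, that is, of condition number at most $1/\tau$.
\end{assumption}

Let $s$ be the signed distance to $\M$, negative inside $\Omega$, and let $\nu$ be the outer unit normal. We use some standard facts \cite{Federer,Walther}. Each point of $\M$ is touched by two open balls of radius $\tau$, one inside $\Omega$ and one outside. The normal is $1/\tau$-Lipschitz. The function $s$ is $C^1$ with unit gradient on $\{|s|<\tau\}$, and $\nabla s$ is $2/\tau$-Lipschitz on $\{|s|\le\tau/2\}$. Comparing $s$ with the signed distances to the two balls at the point of $\M$ nearest to $x$ gives
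\begin{equation}\label{eq:taylor}
|s(y)-s(x)-\ip{\nabla s(x)}{y-x}|\le\frac{|y-x|^2}{2(\tau-|s(x)|)}\qquad\text{for }|s(x)|<\tau,\ y\in\R^d.
\end{equation}
For $x\in\M$ this says that $s(y)$ is within $|y-x|^2/(2\tau)$ of $\ip{\nu(x)}{y-x}$.

\begin{assumption}\label{as:noise}
For some $\kappa\ge0$ and $0<\lambda\le1/2$, and for all $x\notin\M$, the number $\eta(x)-\frac12$ has the sign of $-s(x)$, and $|\eta(x)-\frac12|\ge\lambda\min\{d_\M(x),1\}^\kappa$.
\end{assumption}

This is the margin condition of \cite{CN,LCK}, whose exponent $\kappa-1$ is our $\kappa$. The two classes may overlap everywhere. Bounded noise is the case $\kappa=0$, and the \emph{noiseless} case is $\kappa=0$, $\lambda=1/2$. The learner sequentially chooses points $x$ and receives independent Bernoulli$(\eta(x))$ labels. Remark~\ref{rem:pool} treats learning from an unlabeled pool.

\subsection{The \v{C}ech Persistence Diagram}

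Fix a coefficient field. The \v{C}ech diagram $\dgm(A)$ is the persistence diagram of the sublevel sets of $d_A$. For finite $A$ it is the diagram of the \v{C}ech filtration. We write $d_B$ for the bottleneck distance, maximized over all homological degrees. Our target is $\dgm(\M)$. The set $\{d_\M\le t\}$ deformation retracts onto $\M$ for $t<\tau$. So all bar endpoints are either $0$ or at least $\tau$, and the bars born at $0$ give the Betti numbers of $\M$.

Fix $0<\eps\le\tau/16$ and $0<\delta\le1/8$. A learner is \emph{valid} if, on every instance satisfying Assumptions~\ref{as:reach} and~\ref{as:noise}, the probability that it outputs a diagram farther than $\eps$ from $\dgm(\M)$ is at most $\delta$. It \emph{uses $n$ labels} on an instance if it stops within $n$ queries with probability at least $1-\delta$.

The stability theorem bounds $d_B(\dgm(A),\dgm(A'))$ by the supremum of $|d_A-d_{A'}|$ over all of $\R^d$. A much smaller set suffices. Call $z$ \emph{jointly critical} for $A$ and $A'$ if $z\in\conv(\Pi_A(z)\cup\Pi_{A'}(z))$.

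\begin{proposition}[Localized stability]\label{prop:stab}
Let $A,A'\subset\R^d$ be nonempty compact sets, let $r\ge0$, and put $f=\max\{d_A,r\}$ and $g=\max\{d_{A'},r\}$. The sublevel set diagrams satisfy
\[
d_B(\dgm(f),\dgm(g))\le\sup\{|f(z)-g(z)|: z\text{ is jointly critical for $A$ and $A'$}\}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:stab}. At finite resolution a learner sees only approximately critical points, which we now define.

\begin{definition}\label{def:N}
For $0<h\le\tau$, the \emph{contact set} of a point $z$ is
\[
\Gamma_h(z)=\{p\in\R^d:\ d_\M(p)\le h^2/\tau,\ \ |z-p|^2\le d_\M(z)^2+h^2/\tau\}.
\]
The point $z$ is \emph{$h$-critical} if $|z|\le2$, $d_\M(z)\ge\tau/8$ and $\dist(z,\conv\Gamma_h(z))\le h$. Let $X_h$ be the union of $\Gamma_h(z)$ over all $h$-critical $z$. Let $N_\M(h)$ be the least number of balls of radius $h$ that cover $X_h$.
\end{definition}

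The center of a largest ball in $\Omega$ is $h$-critical, so $N_\M(h)\ge1$.

\subsection{Generic and Randomly Perturbed Boundaries}

A point $z\notin\M$ is \emph{critical} if $z\in\conv\Pi_\M(z)$. We call $\M$ \emph{regular} if there are $\alpha,\beta,\mu_0>0$ for which the following hold.
\begin{itemize}
\item[(R1)] There are finitely many critical points $z$, and each has a finite set $\Pi_\M(z)$.
\item[(R2)] $|x-z|^2\ge d_\M(z)^2+\alpha\dist(x,\Pi_\M(z))^2$ for all $x\in\M$ and all critical $z$.
\item[(R3)] For $\mu<\mu_0$, every $z\notin\M$ with $\dist(z,\conv\Pi_\M(z))\le\mu\,d_\M(z)$ is within $\beta\mu$ of a critical point.
\end{itemize}
These follow from conditions (P1)--(P4) of \cite{ACD1}, where (R2) is (P3) made global by compactness. By \cite[Theorem 1.1]{ACD1}, for every compact $C^k$ manifold with $2\le k\le\infty$, the $C^k$ embeddings satisfying (P1)--(P4) form a $C^2$-open and $C^k$-dense set. In this sense a generic boundary is regular.

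Genericity gives no control of constants, so we also use smoothed analysis \cite{ST}. Say that $\M$ \emph{has slack} if its reach is at least $2\tau$ and $\Omega\subset B(0,1-\tau)$. Any compact boundary of positive reach has slack after rescaling and decreasing $\tau$. For $\xi\in C^2(\R^d)$, let $\|\xi\|$ be the largest of the supremum norms of $\xi$, $\nabla\xi$ and $\nabla^2\xi$. Put
\[
\Omega_\xi=\{s+\xi\le0\},\qquad \M_\xi=\{s+\xi=0\}.
\]

\begin{lemma}\label{lem:perturb}
If $\M$ has slack and $\|\xi\|\le\tau/8$, then $\Omega_\xi$ satisfies Assumption~\ref{as:reach} with boundary $\M_\xi$.
\end{lemma}

The proof is in Appendix~\ref{app:N}. Fix a smooth function $\psi$ that equals $1$ on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. Let $\ell_{k,v}$ be affine functions on $\R^d$ whose coefficients are all independent and uniform on $[-1,1]$. The \emph{random perturbation of size $\sigma$} is
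\begin{equation}\label{eq:xi}
\xi(y)=\sigma\sum_{k\ge1}k^{-2}4^{-k}\sum_{v\in\mathbb Z^d}\psi(2^ky-v)\,\ell_{k,v}(2^ky-v).
\end{equation}
Every realization is $C^2$, with $\|\xi\|\le C_d\sigma$. We always take $\sigma\in(0,1]$ small enough that $C_d\sigma\le\tau/8$.

\section{Active Learning for Finding the Persistent Homology of Decision Boundaries}

The algorithm builds a point cloud that is coarse along most of $\M$ and becomes finer toward the sets $X_h$. We describe it first and then state its guarantees.

\subsection{The Active Learning Algorithm}

Let $c_0\le1/51$ be a small constant depending only on $d$. Put
\[
h_j=2^{-j}c_0\tau,\qquad \rho_j=\frac{h_j^2}{16\tau},\qquad J=\min\{j\ge0:h_j\le\tau\sqrt\eps/10\}.
\]
A \emph{test} at $y$ with tolerance $\rho$ reports a class. It is \emph{correct} if $d_\M(y)<\rho$ or if it reports the Bayes class of $y$. A test is one label in the noiseless case, and a majority vote otherwise.

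A \emph{marker} of level $j$ is a point $q$ together with a unit vector $u$, such that some $x\in\M$ has $|q-x|\le h_j^2/\tau$ and $|u-\nu(x)|\le9\sqrt d\,h_j/\tau$. In geometric statements we identify a marker with its point. Appendix~\ref{app:markers} constructs the following subroutines.

\begin{lemma}\label{lem:markers}
Suppose that all tests are correct. There is $C=C(d)$ for which the following hold.
\begin{itemize}
\item[(a)] With $C\tau^{-d}$ tests of tolerance $\rho_0$, one can find an $h_0/2$-separated set $Q_0$ of level-$0$ markers such that every point of $\M$ is within $h_0$ of $Q_0$.
\item[(b)] Let $A$ be a set of level-$j$ markers. With $C|A|$ tests of tolerance $\rho_{j+1}$, one can find an $h_{j+1}/2$-separated set $\mathrm{Refine}(A)$ of level-$(j+1)$ markers. Each has a parent in $A$ within distance $2h_j$. Every point of $\M$ within $h_j$ of $A$ is within $h_{j+1}$ of $\mathrm{Refine}(A)$.
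\end{itemize}
\end{lemma}

\noindent\textbf{Label query phase:} Compute $Q_0$, and let $Z_0=\{z\in B(0,2):d_{Q_0}(z)\ge\tau/4\}$. For $j=0,\dots,J-1$, set
\begin{align*}
W_j(z)&=\{q\in Q_j:|z-q|^2\le d_{Q_j}(z)^2+(50h_j)^2/\tau\},\\
Z_{j+1}&=\{z\in Z_j:\dist(z,\conv W_j(z))\le4h_j\},\\
A_j&=\textstyle\bigcup_{z\in Z_{j+1}}W_j(z),\\
Q_{j+1}&=\mathrm{Refine}(A_j).
\end{align*}
Thus $Z_j$ holds the points that may still be critical, and $A_j$ holds the markers that may be nearest to them. If an incorrect test makes a step undefined, the algorithm stops with any output.

\medskip
\noindent\textbf{Diagram estimation phase:} Let $P=Q_J\cup\bigcup_{j<J}(Q_j\setminus A_j)$ be the set of markers that were never refined. Compute $\dgm(P)$. Delete the bars that die at or before $3\tau/4$. Among the remaining bars, change every birth time that is at most $5\tau/8$ to $0$. Output the result.

\subsection{Query Complexity of the Active Learning Algorithm}

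Here is the main result. The algorithm is the same in all three parts, and it is not told which part applies.

\begin{theorem}\label{thm:main}
The algorithm is valid. It uses the following numbers of labels.
\begin{itemize}
\item[(a)] \emph{Generic boundaries.} If $\M$ is regular, it uses
\[
C_\M\log\tfrac1\eps\ \text{ (noiseless)},\qquad
C_\M\log\tfrac1\eps\,\log\tfrac{\log(1/\eps)}{\delta}\ \ (\kappa=0),\qquad
C_\M\,\eps^{-2\kappa}\log\tfrac1\delta\ \ (\kappa>0).
\]
\item[(b)] \emph{Perturbed boundaries.} Let $\M$ be any boundary with slack, and let $\xi$ be as in \eqref{eq:xi}. On $\M_\xi$ it uses $n(\xi)$ labels, where
\[
\mathbb E\,n(\xi)\le C\sigma^{-d(d+2)}\,\eps^{-2\kappa}\,\bigl(\log\tfrac1\eps\bigr)^{2d^2+5d+1}\log\tfrac1{\eps\delta}.
\]
\item[(c)] \emph{All boundaries.} It always uses $C\eps^{-(d-1)/2-2\kappa}\log\frac1{\eps\delta}$ labels.
\end{itemize}
Here $C$ depends only on $d,\tau,\kappa,\lambda$, and $C_\M$ also depends on $\M$. In the noiseless case the factor $\log\frac1{\eps\delta}$ can be dropped.
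\end{theorem}

This follows from an algorithmic statement and a geometric one, proved in Appendices~\ref{app:alg} and~\ref{app:N}.

\begin{theorem}\label{thm:alg}
Put $T_0=\tau^{-d}$ and $T_j=N_\M(51h_{j-1})$ for $j\ge1$. The algorithm is valid. It uses $C(d)\sum_{j=0}^JT_j$ labels in the noiseless case, and in general it uses
\begin{equation}\label{eq:labels}
C(d,\kappa)\,\lambda^{-2}\sum_{j=0}^JT_j\,\rho_j^{-2\kappa}\log\frac{T_j\,(J-j+1)}{\delta}
\end{equation}
labels.
\end{theorem}

\begin{theorem}\label{thm:N}
Let $0<h\le\tau$.
\begin{itemize}
\item[(a)] If $\M$ is regular, then $N_\M(h)$ is bounded independently of $h$.
\item[(b)] If $\M$ has slack and $\xi$ is as in \eqref{eq:xi}, then $\mathbb E\,N_{\M_\xi}(h)\le C(d,\tau)\,\sigma^{-d(d+2)}(\log(2/h))^{2d^2+5d}$.
\item[(c)] For every $\M$, $N_\M(h)\le C(d)\,\tau^{-1}h^{1-d}$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
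We have $J=O(\log(1/\eps))$, $h_J\asymp\sqrt\eps$ and $\rho_j=4^{J-j}\rho_J\asymp4^{J-j}\eps$. Insert each part of Theorem~\ref{thm:N} into Theorem~\ref{thm:alg}. In (a) with $\kappa>0$, and in (c), the terms decay geometrically in $J-j$, so the sum has the order of its last term. In (b), Theorem~\ref{thm:N}(c) bounds the logarithm in \eqref{eq:labels} by $C\log\frac1{\eps\delta}$ for every $\xi$, and we then take expectations term by term.
\end{proof}

\begin{remark}[Unlabeled pools]\label{rem:pool}
A test at $y$ may use the labels of any unused points of $B(y,\rho/2)$ (Appendix~\ref{app:alg}). If $X$ has a density bounded below on $B(0,3)$, an i.i.d.\ pool of size polynomial in $1/\eps$ and $\log(1/\delta)$ has enough points in all these balls with probability $1-\delta$. So the same label bounds hold in the pool-based setting of \cite{LDRB}.
\end{remark}

\begin{remark}[Unknown noise]
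The tests can be run without knowing $\kappa$ and $\lambda$. By \eqref{eq:taylor}, for $\rho\le\tau/(5\sqrt d)$, one of the $2d$ points $y\pm\rho e_i/2$ is at distance at least $\rho/(4\sqrt d)$ from $\M$. Sample all of them in doubling batches, with summable failure probabilities. Stop when some Hoeffding interval excludes $1/2$, and report the corresponding class. If $d_\M(y)\ge\rho$, all these points have the class of $y$. This costs an extra factor of $O(\log\log(1/\eps))$.
\end{remark}

\begin{remark}[Computation]
By Carath\'eodory's theorem, each $Z_j\subset\R^d$ is described by polynomially many inequalities of bounded degree. For fixed $d$, the sets $A_j$ can therefore be found with a number of arithmetic operations that is polynomial in the number of markers \cite{BPR}.
\end{remark}

\section{Lower Bounds and Comparison with Passive Learning}

Our lower bounds hold instance by instance. Say that an instance \emph{has slack} if $\M$ does, Assumption~\ref{as:noise} holds with $2^\kappa\lambda$ in place of $\lambda$, and $|\eta-\frac12|\le\Lambda d_\M^\kappa$ for some $\Lambda$. For $\kappa=0$ the last two conditions impose nothing new. A \emph{passive} learner is one whose query points are i.i.d.\ with a bounded density.

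\begin{theorem}\label{thm:lower}
Consider an instance with slack. There is $c>0$, depending only on $d,\tau,\kappa,\Lambda$ and the density bound, such that the following hold for $\eps\le c$. In (a)--(d), $n$ is the number of labels that the learner uses on this instance.
\begin{itemize}
\item[(a)] A learner that is valid for estimating $\M$ to Hausdorff distance $\eps$ has $n\ge c\,\eps^{-(d-1)/2-2\kappa}$.
\item[(b)] If $\M$ is a round sphere, a valid learner of the diagram has $n\ge c\,\eps^{-(d-1)/2-2\kappa}$.
\item[(c)] A valid passive learner of the diagram has $n\ge c\,\eps^{-(d+1)/2-2\kappa}/N_\M(C\sqrt\eps)$, where $C=C(d,\tau)$.
\item[(d)] If $\kappa>0$, a valid learner of the diagram has $n\ge c\,\eps^{-2\kappa}\log(1/\delta)$.
\item[(e)] In the noiseless case, consider the parallel boundaries $\M_t=\{s+t=0\}$ for $0\le t\le\tau/8$. The set of $t$ on which a valid learner of the diagram uses $n$ labels has measure at most $2^{n+3}\eps\tau^{-d}$.
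\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (e) says that $\frac12\log_2(1/\eps)$ labels suffice on only an $O(\sqrt\eps)$ fraction of the parallel boundaries. Some averaging is needed here, since a learner could begin by checking for one particular boundary. By Theorem~\ref{thm:N}, the denominator in (c) is bounded for regular boundaries, and it is polylogarithmic in expectation for perturbed ones. Table~\ref{tab} collects the rates.

\begin{table}[h]
\centering
\begin{tabular}{lllcc}
\toprule
Target & Learner & Boundary & Noiseless & $\kappa>0$\\
\midrule
Diagram & active & generic & $\Theta(\log(1/\eps))$ & $\Theta(\eps^{-2\kappa})$\\
Diagram & active & perturbed & $\mathrm{polylog}(1/\eps)$ & $\tilde\Theta(\eps^{-2\kappa})$\\
Diagram & active & worst case & $\Theta(\eps^{-(d-1)/2})$ & $\tilde\Theta(\eps^{-(d-1)/2-2\kappa})$\\
Diagram & passive & generic & $\Omega(\eps^{-(d+1)/2})$ & $\Omega(\eps^{-(d+1)/2-2\kappa})$\\
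Boundary & active & every & $\Omega(\eps^{-(d-1)/2})$ & $\Omega(\eps^{-(d-1)/2-2\kappa})$\\
\bottomrule
\end{tabular}
\caption{Query complexity for fixed $\delta$. The lower bounds are for instances with slack.}
\label{tab}
\end{table}

For example, suppose that $\eta$ crosses $1/2$ with nonzero slope, so that $\kappa=1$. Then $n$ active labels give the diagram of a generic boundary at the parametric rate $n^{-1/2}$ in every dimension. A valid passive learner cannot do better than $n^{-2/(d+5)}$.

\section{Conclusions}

As a function of the accuracy, the persistent homology of a typical decision boundary costs as many labels as one threshold on the line. The saving comes both from asking only for the diagram and from querying actively. The dimension still enters through the constants, including the initial search of cost $\tau^{-d}$, and through the powers of the logarithm in the smoothed bound. Three questions remain open. Can the $\log\log$ factor under bounded noise be removed? Can the multiscale perturbation \eqref{eq:xi} be replaced by a finite-dimensional one? Does the same behavior hold for the locally scaled Vietoris--Rips filtration used in the experiments of \cite{RVM,LDRB}?

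\appendix
\bigskip
\noindent Appendix~\ref{app:stab} proves localized stability, and Appendix~\ref{app:markers} constructs the markers. Appendix~\ref{app:alg} analyzes the algorithm. Appendix~\ref{app:N} bounds $N_\M$, and Appendix~\ref{app:lower} proves the lower bounds.

\section{Localized Stability of Persistence Diagrams}\label{app:stab}

We use a gradient-like flow, as in the critical point theory of distance functions \cite{Grove}, and choose it to decrease two distance functions at once. We also use algebraic stability: q-tame persistence modules that are $\theta$-interleaved have diagrams at bottleneck distance at most $\theta$ \cite{CSGO}. The modules of continuous functions on a closed ball are q-tame.

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
Let $D$ be a closed ball containing $A\cup A'$. Moving a point straight toward its projection on $D$ does not increase its distance to any point of $D$. So we may restrict $f$ and $g$ to $D$ without changing their diagrams.

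Let $\theta$ be larger than the supremum in the statement. The compact set $E=\{z\in D:|f(z)-g(z)|\ge\theta\}$ contains no jointly critical point. Write $\Pi(z)=\Pi_A(z)\cup\Pi_{A'}(z)$. For $z_0\in E$, let $m\neq z_0$ be the point of $\conv\Pi(z_0)$ nearest to $z_0$. Then $\ip{x-z_0}{m-z_0}\ge|m-z_0|^2$ for all $x\in\Pi(z_0)$. Since $\Pi$ is upper semicontinuous, $\ip{x-z}{m-z}\ge|m-z_0|^2/2$ for all $z$ near $z_0$ and all $x\in\Pi(z)$.

By compactness there are $c>0$, finitely many bounded open sets $U_i$ covering $E$, and points $m_i\in D$, such that $\ip{x-z}{m_i-z}\ge c$ whenever $z\in U_i$ and $x\in\Pi(z)$. Choose smooth $\chi_i\ge0$, supported in $U_i$, with $\sum_i\chi_i\ge1$ on $E$. Let $\Phi_t$ be the flow of
\[
V(z)=\sum_i\chi_i(z)(m_i-z).
\]
It maps the convex set $D$ into itself for $t\ge0$. At a point $z$, and for any $x\in\Pi_A(z)$, the upper right derivative of $d_A^2$ along the flow is at most $-2\ip{x-z}{V(z)}\le-2c\sum_i\chi_i(z)$. The same holds for $A'$. Hence both $f$ and $g$ are nonincreasing along the flow. Moreover, $d_A^2$ is bounded on $D$, so there is $T$ such that every trajectory in $D$ is outside $E$ at some time $t\le T$. With this $t$,
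\[
g(\Phi_Tz)\le g(\Phi_tz)\le f(\Phi_tz)+\theta\le f(z)+\theta.
\]
Symmetrically, $f(\Phi_Tz)\le g(z)+\theta$. So $\Phi_T$ maps $\{f\le a\}$ into $\{g\le a+\theta\}$, and $\{g\le a\}$ into $\{f\le a+\theta\}$, for every $a$. These maps commute with inclusions. The composite $\Phi_{2T}$ is homotopic to the identity through the maps $\Phi_t$, which preserve all sublevel sets of $f$ and of $g$. The two modules are therefore $\theta$-interleaved.
\end{proof}

\section{Constructing and Refining Markers}\label{app:markers}

We prove Lemma~\ref{lem:markers}. Put $K=9\sqrt d$. The constant $c_0$ is taken small in terms of $d$ wherever needed.

\paragraph{Part (a).} Write $h=h_0$ and $\rho=\rho_0$. Test a $\rho$-dense subset of $B(0,2)$ of size $C\tau^{-d}$. Let $S_1$ and $S_0$ be the points reported as class $1$ and class $0$. Every point of $S_1$ has $s<\rho$. Conversely, every point of $\Omega$ is within $2\rho$ of a point with $s\le-2\rho$, and hence within $3\rho$ of $S_1$. The same reasoning applies to the complement of $\Omega$. So $\hat s=d_{S_1}-d_{S_0}$ satisfies $|\hat s-s|\le6\rho$ on $B(0,3/2)$.

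Consider the tested points of $B(0,5/4)$ with $|\hat s|\le7\rho$. They are within $13\rho\le h^2/\tau$ of $\M$, and every point of $\M$ is within $\rho$ of one of them. Let $Q_0$ be a maximal $h/2$-separated subset of them. For $q\in Q_0$, let $v$ have coordinates $(\hat s(q+he_i)-\hat s(q))/h$. Let $x\in\M$ be nearest to $q$. By \eqref{eq:taylor}, each coordinate of $v-\nu(x)$ is at most $(12\rho+2h^2/\tau)/h\le3h/\tau$ in absolute value. Thus $u=v/|v|$ has $|u-\nu(x)|\le6\sqrt d\,h/\tau$.

\paragraph{Part (b).} Write $h=h_j$ and $\rho=\rho_{j+1}$. Fix a marker $(q,u)$ of $A$, with its associated point $x\in\M$, and let $H=q+u^\perp$. For $y\in H\cap B(q,2h)$ and $|t|\le h$, inequality \eqref{eq:taylor} at $x$ gives
\begin{equation}\label{eq:slab}
|s(y+tu)-t|\le\frac{(4h)^2}{2\tau}+\frac{Kh}{\tau}\cdot3h+\frac{h^2}\tau<\ell,\qquad\text{where }\ell=\frac{(3K+10)h^2}{\tau}\le\frac h{16}.
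\end{equation}
So $s(y-\ell u)<0<s(y+\ell u)$. Bisect this segment with tests, keeping a lower endpoint with $s<\rho$ and an upper endpoint with $s>-\rho$. After $\lceil\log_2(2\ell/\rho)\rceil\le C$ tests its length is at most $\rho$. The lower endpoint $y^\sharp$ then satisfies $d_\M(y^\sharp)\le2\rho\le h_{j+1}^2/\tau$.

Let $Y$ be an $h/8$-dense subset of $H\cap B(q,h)$ of size at most $C$. The children of $q$ are the points $y^\sharp$ for $y\in Y$. They lie within $2h$ of $q$. By \eqref{eq:slab}, every point of $\M\cap B(q,h)$ is within $\ell$ of $H$, and hence within $h/8+2\ell\le h/4$ of a child.

To find the direction of a child $y^\sharp$, take an orthonormal basis $e_1,\dots,e_{d-1}$ of $u^\perp$ and compute
\[
v_i=\frac{(y+he_i)^\sharp-y^\sharp}{h}=e_i+t_iu,\qquad |t_i|\le2\ell/h.
\]
Let $x'\in\M$ be nearest to $y^\sharp$. Both points in the numerator are within $2h$ of $x'$ and within $h^2/(4\tau)$ of $\M$, and $|y^\sharp-x'|\le h^2/(4\tau)$. So \eqref{eq:taylor} gives $|\ip{\nu(x')}{v_i}|\le3h/\tau$. The Gram matrix of the $v_i$ dominates the identity. Hence the projection of $\nu(x')$ on their span has norm at most $3\sqrt d\,h/\tau$.

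Let $u'$ be the unit vector in the direction of $u-\sum_it_ie_i$, which is normal to this span. Both $u'$ and $\nu(x')$ are within $Cc_0$ of $u$, so their inner product is positive. Therefore $|u'-\nu(x')|\le3\sqrt{2d}\,h/\tau\le Kh_{j+1}/\tau$, and $(y^\sharp,u')$ is a marker of level $j+1$.

Finally, let $\mathrm{Refine}(A)$ be a maximal $h/4$-separated subset of all the children of all markers in $A$. This increases the covering radius from $h/4$ to at most $h/2=h_{j+1}$. \qed

\section{The Query Complexity Proof}\label{app:alg}

We first show that sliding along $\M$ enlarges a contact set by only a constant factor.

\begin{lemma}\label{lem:slide}
Let $|z|\le2$, $h\le\tau/7$ and $p\in\Gamma_h(z)$. If $|q-p|\le h$ and $d_\M(q)\le h^2/\tau$, then $q\in\Gamma_{7h}(z)$.
\end{lemma}

\begin{proof}
Let $x\in\M$ be nearest to $p$, and let $q^*=2p-q$. Both $q$ and $q^*$ are within $2h$ of $x$. By \eqref{eq:taylor}, $|\ip{\nu(x)}{q-x}|\le3h^2/\tau$. It follows that $|\ip{\nu(x)}{q^*-x}|\le5h^2/\tau$, and then that $d_\M(q^*)\le7h^2/\tau$. Since $d_\M(z)\le3$, we get $|z-q^*|^2\ge d_\M(z)^2-42h^2/\tau$. The parallelogram law now gives
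\[
|z-q|^2=2|z-p|^2+2|p-q|^2-|z-q^*|^2\le d_\M(z)^2+46h^2/\tau.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
In Steps 1--4 we assume that all tests are correct.

\emph{Step 1: the markers see the contact sets.} We claim that for $z\in Z_j$, every $x\in\Pi_\M(z)$ is within $h_j$ of some $q\in Q_j$, and that for $j<J$,
\begin{equation}\label{eq:sandwich}
Q_j\cap\Gamma_{49h_j}(z)\subset W_j(z)\subset\Gamma_{51h_j}(z).
\end{equation}
The first statement holds for $j=0$. Suppose it holds for $j$. Lemma~\ref{lem:slide} with $p=x$ gives $q\in\Gamma_{7h_j}(z)$. Since $Q_j$ lies within $h_j^2/\tau$ of $\M$,
\[
d_\M(z)^2-6h_j^2/\tau\le d_{Q_j}(z)^2\le d_\M(z)^2+49h_j^2/\tau.
\]
This proves \eqref{eq:sandwich}, because $49^2+6\le50^2$ and $50^2+49\le51^2$. In particular $q\in W_j(z)$. If $z\in Z_{j+1}$, then $q\in A_j$, and Lemma~\ref{lem:markers}(b) gives the first statement for $j+1$.

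\emph{Step 2: the number of tests.} Each $z\in Z_{j+1}$ has $d_\M(z)\ge\tau/4-h_0\ge\tau/8$. By \eqref{eq:sandwich} it is $51h_j$-critical, and $A_j\subset X_{51h_j}$. The set $A_j$ is $h_j/2$-separated, so $|A_j|\le CN_\M(51h_j)$. Thus level $j$ is built with at most $CT_j$ tests.

\emph{Step 3: jointly critical points are never discarded.} Repeated use of Lemma~\ref{lem:markers}(b) shows the following. A point of $\M$ within $h_j$ of $Q_j$ is within $h_j$ of a marker of $P$ whose level is at least $j$. In particular $d_H(\M,P)\le h_0$.

Let $z$ be jointly critical for $\M$ and $P$, with $\max\{d_\M(z),d_P(z)\}\ge\tau/2$. We prove by induction on $j\le J$ that
\begin{equation}\label{eq:induct}
z\in Z_j,\quad\text{and every marker of $P$ nearest to $z$ has level at least $j$.}
\end{equation}
For $j=0$, note that $z\in\conv(\M\cup P)\subset B(0,2)$ and $d_{Q_0}(z)\ge\tau/2-2h_0\ge\tau/4$.

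Assume \eqref{eq:induct} for $j$. By Step 1 and the observation above, any $x\in\Pi_\M(z)$ is within $h_j$ of a marker of $P$ of level at least $j$. Lemma~\ref{lem:slide} gives
\begin{equation}\label{eq:upper}
d_P(z)^2\le d_\M(z)^2+49h_j^2/\tau.
\end{equation}
Now let $j<J$, and let $p\in P$ be nearest to $z$. By \eqref{eq:induct} and \eqref{eq:upper}, $p\in\Gamma_{7h_j}(z)$. Its ancestor in $Q_j$, which may be $p$ itself, is within $\sum_{i\ge j}2h_i=4h_j$ of it. That ancestor lies in $\Gamma_{49h_j}(z)$ by Lemma~\ref{lem:slide}, and hence in $W_j(z)$. By Step 1, every point of $\Pi_\M(z)$ is within $h_j$ of $W_j(z)$. So all of $\Pi_\M(z)\cup\Pi_P(z)$ is within $4h_j$ of $W_j(z)$. Since $z$ is jointly critical, $z\in Z_{j+1}$. Then $W_j(z)\subset A_j$, so the ancestor was refined and $p$ has level at least $j+1$. This completes the induction.

At $j=J$, statement \eqref{eq:induct} gives $d_P(z)\ge d_\M(z)-h_J^2/\tau$. Inequality \eqref{eq:upper}, together with $d_P(z)+d_\M(z)\ge\tau/2$, gives $d_P(z)-d_\M(z)\le98h_J^2/\tau^2$. Therefore $|d_P(z)-d_\M(z)|\le0.98\eps$.

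\emph{Step 4: the output.} Let $f=\max\{d_\M,\tau/2\}$ and $g=\max\{d_P,\tau/2\}$. At jointly critical points not covered by Step 3 we have $f=g$. By Proposition~\ref{prop:stab}, there is a matching of $\dgm(f)$ with $\dgm(g)$ of cost less than $\eps$.

Truncation at $\tau/2$ deletes the bars that die by $\tau/2$ and raises smaller birth times to $\tau/2$. So every bar of $\dgm(f)$ dies at or after $\tau$, and it is born either at $\tau/2$ or at or after $\tau$. Those born at $\tau/2$ are the bars of $\dgm(\M)$ born at $0$, and they are too long to be matched to the diagonal.

Recall that $\eps\le\tau/16$. The bars of $\dgm(g)$ that the algorithm deletes were matched to the diagonal. A surviving bar born by $5\tau/8$ has length more than $2\eps$, so it is matched to a bar born at $\tau/2$. Conversely, the partner of a bar born at $\tau/2$ survives and is born by $5\tau/8$. Resetting these birth times to $0$ on both sides gives a matching of the output with $\dgm(\M)$ of cost less than $\eps$.

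\emph{Step 5: noise.} Suppose $d_\M(y)\ge\rho$. By Hoeffding's inequality, the majority of $m$ labels taken in $B(y,\rho/2)$ is wrong with probability at most $\exp(-2m\lambda^2(\rho/2)^{2\kappa})$. For the $i$-th test of level $j$, choose the least $m$ that makes this at most $\delta/(4i^2(J-j+1)^2)$. These probabilities sum to less than $\delta$. So all tests are correct with probability at least $1-\delta$. On this event Step 4 shows that the output is accurate, and Step 2 gives \eqref{eq:labels}. In the noiseless case each test takes one label.
\end{proof}

\section{The Size of the Critical Contact Set}\label{app:N}

\subsection{Arbitrary and Regular Boundaries}

\begin{proof}[Proof of Theorem~\ref{thm:N}(c)]
Let $S$ be a maximal $h$-separated subset of $\M$. The points $x+ih\nu(x)$, for $x\in S$ and integers $0\le i\le\tau/(2h)$, are $h/2$-separated and lie in $B(0,2)$. Hence $|S|\le C\tau^{-1}h^{1-d}$. The set $X_h$ lies within $2h$ of $S$.
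\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:N}(a)]
Constants may depend on $\M$. By part (c) we may assume that $h$ is small. The function
\[
\varphi(y)=\max_{x\in\M}\bigl(\ip xy-\tfrac12|x|^2\bigr)=\tfrac12\bigl(|y|^2-d_\M(y)^2\bigr)
\]
is convex, with subdifferential $\conv\Pi_\M(y)$. Let $z$ be $h$-critical. Projecting $\Gamma_h(z)$ to $\M$ gives points $x$ with $|z-x|^2\le d_\M(z)^2+Ch^2$. Some convex combination $m$ of these points has $|m-z|\le2h$. Then $\varphi(y)\ge\varphi(z)+\ip m{y-z}-Ch^2$ for all $y$.

As in the Br{\o}ndsted--Rockafellar theorem \cite{BR}, this approximate subgradient is close to an exact one. Let $z'$ minimize $\varphi(y)-\ip my+\frac12|y-z|^2$. Comparing with $y=z$ gives $|z'-z|\le Ch$, and optimality gives $m-(z'-z)\in\conv\Pi_\M(z')$. Thus $\dist(z',\conv\Pi_\M(z'))\le Ch$, while $d_\M(z')\ge\tau/16$. By (R3), some critical point $z_0$ has $|z-z_0|\le Ch$.

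Let $p\in\Gamma_h(z)$, let $x\in\M$ be nearest to $p$, and let $x_0\in\Pi_\M(z_0)$ be nearest to $x$. By (R2),
\[
Ch^2\ge|x-z|^2-|x_0-z|^2=|x-z_0|^2-|x_0-z_0|^2+2\ip{x-x_0}{z_0-z}\ge\alpha|x-x_0|^2-Ch|x-x_0|.
\]
Hence $|p-x_0|\le Ch$. So $X_h$ lies within $Ch$ of the union of the sets $\Pi_\M(z_0)$, which is finite by (R1).
\end{proof}

\subsection{Randomly Perturbed Boundaries}

\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
Let $G=s+\xi$. On $\M_\xi$ we have $|s|\le\tau/8$ and $|\nabla G|\ge7/8$. So $\M_\xi$ is a $C^1$ hypersurface bounding $\Omega_\xi$, which is nonempty and lies in $B(0,1)$. For $x,y\in\M_\xi$, inequality \eqref{eq:taylor} with $2\tau$ in place of $\tau$ gives
\[
\frac{|\ip{\nabla G(x)}{y-x}|}{|\nabla G(x)|}\le\frac87\Bigl(\frac1{3\tau}+\frac\tau{16}\Bigr)|y-x|^2\le\frac{|y-x|^2}{2\tau}.
\]
The left side is the distance from $y-x$ to the tangent space at $x$. By Federer's criterion \cite[Theorem 4.18]{Federer}, this inequality says that the reach is at least $\tau$.
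\end{proof}

We now prove Theorem~\ref{thm:N}(b). The argument is a discrete first moment count, in the spirit of the Kac--Rice formula, of spheres that nearly touch $\M_\xi$ at several points. The difficulty is that these points may cluster at any scale between $h$ and $1$.

Constants $c,C$ and $O(\cdot)$ depend only on $d$ and $\tau$. By part (c) we may assume that $h$ is small. Put $L=\log(2/h)$ and $G=s+\xi$. On the tube $\{|s|\le\tau\}$, the gradient $\nabla G$ is $C$-Lipschitz and has norm between $7/8$ and $9/8$. Contact sets and $h$-critical points refer to $\M_\xi$.

\paragraph{Step 1: tuples of directions.} Let $T=(\omega_1,\dots,\omega_m)$ be an $h$-separated tuple of unit vectors, with $m\le d+2$. For $i\ge2$, let $\omega_{i^-}$ be a nearest vector to $\omega_i$ among $\omega_1,\dots,\omega_{i-1}$. Put
\[
\Delta_1=1,\qquad\Delta_i=|\omega_i-\omega_{i^-}|,\qquad w(T)=\prod_{i=2}^m\frac{\Delta_i}h.
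\]
The hull $\conv T$ is contained in $\omega_1+\sum_{i\ge2}[0,1](\omega_i-\omega_{i^-})$. So it is covered by $Cw(T)$ balls of radius $Ch$.

Let $\Sigma$ be a maximal $h$-separated subset of the unit sphere. A ball of radius $t\ge h$ contains at most $C(t/h)^{d-1}$ of its points. Summing over dyadic $t$ shows that, for fixed earlier entries, the sum of $(h/\Delta_i)^{d-1}$ over $\omega_i\in\Sigma$ is at most $CL$. Hence the sum over all $m$-tuples of distinct points of $\Sigma$ satisfies
\begin{equation}\label{eq:sumw}
\sum_Tw(T)^{1-d}\le Ch^{1-d}L^{m-1}.
\end{equation}

\paragraph{Step 2: the probability of near tangency.} Fix $z\in\R^d$, $r\in[\tau/8,3]$ and a tuple $T$ as in Step 1. Put $y_i=z+r\omega_i$ and $t_i=G(y_i)/\ip{\nabla G(y_i)}{\omega_i}$. For a constant $C_1$ to be fixed in Step 3, let $E_i$ be the event that
\begin{itemize}
\item[(i)] $|s(y_i)|\le\tau$, and the component of $\nabla G(y_i)$ orthogonal to $\omega_i$ has norm at most $C_1h$;
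\item[(ii)] $|t_i-t_{i^-}|\le C_1h\Delta_i$, where $t_{1^-}=0$.
\end{itemize}
Under (i), the denominator of $t_i$ has absolute value between $1/2$ and $2$. Let $E(z,r,T)=\bigcap_iE_i$. We claim that
\begin{equation}\label{eq:prob}
P(E(z,r,T))\le C(L^2/\sigma)^{d(d+2)}\,h^d\,w(T)^{-d}.
\end{equation}

For each $i$, let $k$ be the least positive integer with $4\sqrt d\,2^{-k}<r\Delta_i$. Then $2^{-k}\ge c\Delta_i$ and $k\le CL$. Let $v\in\mathbb Z^d$ be nearest to $2^ky_i$, and call the term $(k,v)$ of \eqref{eq:xi} \emph{block $i$}. Its cutoff equals $1$ near $y_i$. Its support has diameter less than $r\Delta_i$, and so it misses $y_1,\dots,y_{i-1}$. Thus the blocks are distinct, and $E_1,\dots,E_{i-1}$ do not depend on block $i$.

Condition on all terms other than block $i$. Then $\nabla G(y_i)$ is uniform on a cube of side $2\sigma k^{-2}2^{-k}$. So (i) has probability at most $(CL^2h/(\sigma\Delta_i))^{d-1}$. Condition also on the linear part of block $i$. Then $\nabla G(y_i)$ and $t_{i^-}$ are fixed, and $G(y_i)$ is uniform on an interval of length $2\sigma k^{-2}4^{-k}$. So (ii) has probability at most $CL^2h/(\sigma\Delta_i)$. It follows that
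\[
P(E_1\cap\dots\cap E_i)\le\Bigl(\frac{CL^2h}{\sigma\Delta_i}\Bigr)^dP(E_1\cap\dots\cap E_{i-1}).
\]
Multiplying these bounds gives \eqref{eq:prob}.

\paragraph{Step 3: rounding a critical configuration.} Let $\mathcal G$ be a set of $Ch^{-d-1}$ pairs that is $h$-dense in $B(0,2)\times[\tau/8,3]$. Fix a rotation $R$. Call two nonempty tuples $T,T'$, each consisting of distinct points of $\Sigma$, \emph{$R$-balanced} if
\begin{itemize}
\item $|T|+|T'|\le d+2$ and $\dist(T,RT')\ge c_2$;
\item there are $a\in\conv T$ and $b\in\conv RT'$ with $|a|,|b|\ge c_2$ and $\bigl|a/|a|+b/|b|\bigr|\le C_2h$.
\end{itemize}
We claim that, for suitable constants $C_1,c_2,C_2$, the following holds for every $p_0\in X_h$. There are $(z',r')\in\mathcal G$ and an $R$-balanced pair $T,T'$, with concatenation $S=(T,RT')$, such that $E(z',r',S)$ occurs and $p_0$ is within $Ch$ of $z'+r'S$.

Let $p_0\in\Gamma_h(z)$ with $z$ $h$-critical, and let $r=d_{\M_\xi}(z)$. By Carath\'eodory's theorem there are $p_1,\dots,p_{d+1}\in\Gamma_h(z)$ and convex weights $\mu_0=0,\mu_1,\dots,\mu_{d+1}$ with $|z-\sum\mu_ip_i|\le h$. Let $x_i\in\M_\xi$ be nearest to $p_i$, and let $\theta_i=(x_i-z)/|x_i-z|$. Then
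\[
|x_i-z|=r+O(h^2),\qquad\textstyle\sum_i\mu_i\theta_i=O(h).
\]

Join two indices when $|\theta_i-\theta_j|\le1/(2d+2)$. Let $I$ be a component of this graph of largest total weight $\mu$, so that $\mu\ge1/(d+2)$. The directions indexed by $I$ have diameter at most $1/2$. Round $\theta_i$ to a nearest point $\omega_i$ of $\Sigma$ when $i\in I$, and of $R\Sigma$ otherwise. Deleting repetitions gives tuples $T$ and $RT'$, at distance at least $1/(2d+2)-2h$ from each other. The point $a=\mu^{-1}\sum_{i\in I}\mu_i\omega_i$ has $|a|\ge1/3$, and $\sum_{i\notin I}\mu_i\omega_i=-\mu a+O(h)$. Therefore $\mu<1$, and $b=(1-\mu)^{-1}\sum_{i\notin I}\mu_i\omega_i$ shows that the pair is $R$-balanced.

Choose $(z',r')\in\mathcal G$ within $h$ of $(z,r)$, and put $y_i=z'+r'\omega_i$. Then $|y_i-x_i|=O(h)$. In particular $|y_0-p_0|=O(h)$, and the segment from $x_i$ to $y_i$ lies in the tube.

Let $e$ be a unit tangent vector to $\M_\xi$ at $x_i$. By \eqref{eq:taylor}, both points $x_i\pm he$ are within $O(h^2)$ of $\M_\xi$. So $|x_i\pm he-z|^2\ge r^2-O(h^2)$, which forces $\ip e{\theta_i}=O(h)$. Thus $\nabla G(x_i)$ is parallel to $\theta_i$ up to an error $O(h)$. Since $\nabla G$ is Lipschitz, (i) follows.

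Next, $G(x_i)=0$, so Taylor's formula and (i) give $G(y_i)=\ip{\nabla G(y_i)}{\omega_i}\ip{\omega_i}{y_i-x_i}+O(h^2)$. Using $\ip{\omega_i}{\theta_i}=1-O(h^2)$, we obtain
\[
t_i=r'-r+\ip{\omega_i}{z'-z}+O(h^2).
\]
Hence $t_i=O(h)$ and $t_i-t_j=O(h|\omega_i-\omega_j|+h^2)$. Distinct entries of $S$ are at least $h$ apart, so (ii) follows. This proves the claim.

\paragraph{Step 4: averaging over the rotation.} For an $R$-balanced pair, the separation between $T$ and $RT'$ gives $w(S)\ge c\,w(T)w(T')/h$. By Step 3, $N_{\M_\xi}(h)$ is at most $C$ times the number of events $E(z',r',S)$ that occur. So for every $R$, inequality \eqref{eq:prob} gives
\[
\mathbb E\,N_{\M_\xi}(h)\le C(L^2/\sigma)^{d(d+2)}\,h^{-d-1}\,h^{2d}\sum_{T,T'\ R\text{-balanced}}w(T)^{-d}w(T')^{-d}.
\]
Now let $R$ be a uniformly random rotation. Cover $\conv T$ and $\conv T'$ by balls as in Step 1. A given pair of balls contains witnesses $a$ and $R^{-1}b$ with probability at most $Ch^{d-1}$. So a fixed pair $T,T'$ is $R$-balanced with probability at most $Ch^{d-1}w(T)w(T')$. Average over $R$, apply \eqref{eq:sumw} twice, and use $|T|+|T'|-2\le d$. The result is
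\[
\mathbb E\,N_{\M_\xi}(h)\le C(L^2/\sigma)^{d(d+2)}\,h^{-d-1}\,h^{2d}\,h^{d-1}\,h^{2-2d}L^d=C\sigma^{-d(d+2)}L^{2d^2+5d}.
\]
This proves Theorem~\ref{thm:N}(b). \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

We begin with three tools. Throughout, the instance $(\M,\eta)$ has slack.

\paragraph{Inradii.} Let $\M'$ satisfy Assumption~\ref{as:reach}. Each bounded component of $\R^d\setminus\M'$ contains a ball of radius $\tau$, so there are at most $\tau^{-d}$ of them. Call the radii $r_1,\dots,r_k$ of their largest inscribed balls the \emph{inradii} of $\M'$. By Alexander duality, the number of degree-$(d-1)$ bars born at $0$ and alive at time $t$ is the number of bounded components that meet $\{d_{\M'}>t\}$. So these bars are $[0,r_1),\dots,[0,r_k)$. They have length at least $\tau$, and all other bars of this degree are born at or after $\tau$. Consequently:
\begin{itemize}
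\item[$(*)$] If some inradius of one boundary differs by more than $2\eps$ from every inradius of another, then no diagram is within $\eps$ of both of their diagrams.
\end{itemize}

\paragraph{Dents.} Let $F$ be a bounded set and let $a>0$ be small. Mollifying an indicator function at a scale $C\sqrt a$, with $C=C(d,\tau)$ large, gives a function $\xi$ with $0\le\xi\le a$ and $\|\xi\|\le\tau/8$. It equals $a$ within distance $\sqrt a$ of $F$, and it vanishes beyond distance $C'\sqrt a$. We call $\xi$ a \emph{dent of depth $a$ on $F$}.

We have $\Omega_\xi\subset\Omega$ and $\M_\xi\subset\{-a\le s\le0\}$. For $x\in\M$, the segment from $x$ to $x-a\nu(x)$ meets $\M_\xi$. So $d_H(\M,\M_\xi)\le a$. If $x\in F\cap\M$, then $x-a\nu(x)\in\M_\xi$. Put
\[
D_\xi=\{y:d_\M(y)\le a,\ \dist(y,\operatorname{supp}\xi)\le a\}.
\]

\paragraph{Change of measure.} The next lemma is the usual argument for sequential testing, as in \cite{KCG}.

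\begin{lemma}\label{lem:change}
Suppose that a valid learner uses $n$ labels on $(\M,\eta)$, and that no output is correct for both $\M$ and $\M_\xi$. Let $n_\xi$ be the expected number of its first $n$ queries that fall in $D_\xi$, under $(\M,\eta)$. Then $n_\xi\ge5/8$ if $\kappa=0$, and $n_\xi\ge c\,a^{-2\kappa}\log(1/\delta)$ if $\kappa>0$.
\end{lemma}

\begin{proof}
Let $\eta'=\eta$ outside $D_\xi$. On $D_\xi$, let $\eta'=\frac12-\lambda\operatorname{sign}(s+\xi)\,d_{\M_\xi}^\kappa$. At a point $y\notin D_\xi$, the functions $s$ and $s+\xi$ have the same sign, and $d_{\M_\xi}(y)\le2d_\M(y)$. Indeed, either $d_\M(y)>a$, or $\xi$ vanishes both at $y$ and at its nearest point on $\M$. By slack and Lemma~\ref{lem:perturb}, $(\M_\xi,\eta')$ satisfies Assumptions~\ref{as:reach} and~\ref{as:noise}.

Consider the event that the learner stops within $n$ queries with an output that is correct for $\M$. It has probability at least $3/4$ under $\eta$, and at most $\delta\le1/8$ under $\eta'$. The two runs can be coupled to agree until the first query in $D_\xi$. This gives $n_\xi\ge5/8$.

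If $\kappa>0$, both $\eta$ and $\eta'$ are within $Ca^\kappa$ of $1/2$ on $D_\xi$. By the chain rule, the Kullback--Leibler divergence between the laws of the first $n$ steps is at most $Ca^{2\kappa}n_\xi$. By data processing it is at least $\frac34\log(1/\delta)-\log2\ge\frac5{12}\log(1/\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Parts (a) and (b).} Let $a=5\eps$. The projection of $\M$ to a hyperplane contains a ball of radius $\tau$. So there are $c\,\eps^{-(d-1)/2}$ points $x\in\M$ for which the dents on $\{x\}$ have disjoint sets $D_\xi$. The corresponding numbers $n_\xi$ sum to at most $n$. By Lemma~\ref{lem:change}, it suffices to show that no output is correct for both $\M$ and $\M_\xi$.

For (a), the point $x'=x-a\nu(x)$ lies on $\M_\xi$ at distance $5\eps$ from $\M$. For (b), let $\M$ have center $o$ and radius $r$. An open ball with center $z$ and radius $r'$ in a bounded component of $\R^d\setminus\M_\xi$ lies in $B(o,r)$ and misses $x'$. Hence
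\[
r'\le|z-o|+|o-x'|\le(r-r')+(r-a).
\]
So every inradius of $\M_\xi$ is at most $r-2.5\eps$, and $(*)$ applies.

\emph{Parts (c) and (d).} Let $U$ be a component of the interior of $\Omega$, with inradius $r$. Consider the depths $a=5\eps i$ for $1\le i\le\tau^{-d}+1$. Each inradius of $\M$ is within $2\eps$ of $r-a$ for at most one $i$. So we can fix $a$ such that $r-a$ differs by more than $2\eps$ from all of them. Put $h=\sqrt{5\eps\tau(\tau^{-d}+1)}$, so that $a\le h^2/\tau$. Let $\xi$ be a dent of depth $a$ on the set $X_h$ of $\M$.

We claim that $r-a$ is an inradius of $\M_\xi$. Shrinking a largest ball of $U$ by $a$ gives an open ball in $\{s+\xi<0\}$. Let $U'\subset U$ be the component of $\R^d\setminus\M_\xi$ that contains it, and let $z$ maximize $d_{\M_\xi}$ on $U'$. Then
\[
d_\M(z)\ge d_{\M_\xi}(z)\ge r-a\ge\tau.
\]
A local maximum of a distance function lies in the convex hull of its nearest points, since otherwise moving away from that hull increases the distance. Also $\Pi_{\M_\xi}(z)\subset\Gamma_h(z)$, where the contact set refers to $\M$. So $z$ is $h$-critical for $\M$, and any $x\in\Pi_\M(z)$ lies in $X_h$. Then $x-a\nu(x)$ lies on $\M_\xi$ and on the segment from $x$ to $z$. Therefore $d_{\M_\xi}(z)\le d_\M(z)-a\le r-a$, which proves the claim.

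By $(*)$, Lemma~\ref{lem:change} applies. Since $n\ge n_\xi$, part (d) follows. For (c), cover $D_\xi$ by $N_\M(h)$ balls of radius $Ch$ centered on $\M$. By \eqref{eq:taylor}, the part of $D_\xi$ in each ball lies in a slab of width $Ch^2$. So $D_\xi$ has volume at most $CN_\M(h)h^{d+1}$. A passive learner therefore has $n_\xi\le Cn\,N_\M(h)\,\eps^{(d+1)/2}$, and (c) follows.

\emph{Part (e).} The boundary $\M_t$ satisfies Assumption~\ref{as:reach} by Lemma~\ref{lem:perturb}, and $r-t$ is one of its inradii. If one output is correct for both $\M_t$ and $\M_{t'}$, then by $(*)$ the number $r-t'$ is within $2\eps$ of an inradius of $\M_t$. So each output is correct for a set of $t$ of measure at most $4\eps\tau^{-d}$.

Once the learner's internal randomness is fixed, the runs that stop within $n$ labels have at most $2^n$ different outputs. For each $t$ on which the learner uses $n$ labels, it stops in time with a correct output with probability at least $3/4$. By Fubini's theorem, the set of such $t$ has measure at most $\frac43\cdot2^n\cdot4\eps\tau^{-d}\le2^{n+3}\eps\tau^{-d}$.
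\end{proof}

\end{document}
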